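# A Terminating Verifier That Is Complete for Linear Templates of Polymorphic Ownership Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Sakayori and Kobayashi verify programs with pointer arithmetic by inferring ownership and refinement types. Their inference fills in templates by a heuristic with no termination guarantee, and it does not handle polymorphism over integers. We give a verifier for the polymorphic extension of their system, for first-order programs with linear arithmetic. It takes a bound on the number of quantified variables, and a bound on the number of linear inequalities in each predicate, ownership function and piecewise affine instantiation. Coefficients are unbounded. The verifier always halts, accepts every program that has such a typing, and accepts only programs without assertion failures. It may also accept safe programs outside the template, and we make no efficiency claim. We also prove that no such verifier exists if the types are bounded but the instantiations are not.

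## 1 Introduction

Many automated verifiers for pointer programs work by inferring types. ConSORT [20] gives each pointer a refinement type, which describes the stored value, and a fractional ownership, which makes it sound to change that description at an assignment. Tanaka, Sakayori and Kobayashi [19] extended this approach to pointer arithmetic, and Fujiwara et al. [9] to nested arrays. In these systems an ownership is a function of the offset and of the integer variables of the program. Finding these functions is the bottleneck.

**Review of Template-Based Inference.** Tanaka et al. look for ownerships $[l,u]\mapsto o$, where $l$ and $u$ are affine expressions with unknown coefficients. This leads to formulas $\exists c\,\forall x.\psi$ over the integers in which $c$ is multiplied by $x$. They solve $\psi$ on a random sample of values of $x$. The sample is enlarged until the solution is valid or the sample is unsatisfiable, and there is no guarantee that either happens.

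They leave open the problem of finding a systematic method, and that of inferring polymorphic types. The following function, adapted from their paper, already needs polymorphism, because the length of the array is stored in memory.

```
init(c, p) { let n = *c in
  ifnp n then 1 else
  p := 0;  c := n - 1;  let q = p ⊞ 1 in
  let z = init(c, q) in  alias(q = p ⊞ 1);  1 }
```

Its type must say: *for every $g$*, if `c` holds $g$ and `p` owns the offsets $[0,g-1]$, then those cells are zero on return. We call $g$ a *ghost*. The recursive call *instantiates* the ghost with $g-1$. Inference must find both the type and the instantiation.

**The Results of This Paper.** We consider programs whose operators and assertions are linear. A typing has size $(j,k)$ if it uses $j$ ghosts per function, and at most $k$ linear inequalities for each predicate, ownership function and piecewise affine instantiation. We prove three results.

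1. An algorithm that always halts accepts every program with a typing of size $(j,k)$, and accepts only safe programs (Theorem 2). It treats ownerships, refinements and instantiations together, and allows nested pointers and arbitrary alias annotations.
2. For some fixed $j$ and $k$, no such algorithm exists if the types keep their bound but instantiations may be arbitrary finite tables (Theorem 5).
3. Deciding exactly whether a program fits a template is impossible, already for monomorphic interval ownerships (Proposition 6). This is why the first result is stated as two inclusions.

For the first result, we describe typings by the integer points of a semialgebraic set. We cannot decide whether such a point exists. We therefore look for points at which any finitely many integer polynomials of bounded degree are either integral or very large.

Polymorphism obstructs this relaxation. An instantiation $g\mapsto ag+b$ multiplies the ghost by an unknown at every call, so a run produces polynomials of unbounded degree. Controlling them all amounts to solving Diophantine conditions in discretely ordered rings, a problem that goes back to Shepherdson [18] and for which no algorithm is known. Our main lemma avoids it. After each call, the ghost can be replaced by one of degree one that the given run cannot distinguish from it. Degree three then suffices for runs of every length.

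Sections 2 and 3 describe the language and the type system. Section 4 presents the verifier and its limits, Section 5 compares it with earlier work, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Target Language

We use the language of [19]. A program consists of first-order recursive function definitions and a main expression:

$$
\begin{aligned}
e ::={}& n \mid x \mid \mathbf{let}\ x=e_1\ \mathbf{in}\ e_2 \mid \mathbf{let}\ x=\mathit{op}(\tilde y)\ \mathbf{in}\ e \mid \mathbf{ifnp}\ x\ \mathbf{then}\ e_1\ \mathbf{else}\ e_2\\
\mid{}& \mathbf{let}\ x=f(\tilde y)\ \mathbf{in}\ e \mid \mathbf{let}\ x=\mathbf{alloc}\ n\ \mathbf{in}\ e \mid \mathbf{let}\ x={*y}\ \mathbf{in}\ e \mid x:=y;\,e\\
\mid{}& \mathbf{let}\ x=y\boxplus z\ \mathbf{in}\ e \mid \mathbf{alias}(x={*y});\,e \mid \mathbf{alias}(x=y\boxplus z);\,e \mid \mathbf{assert}(\varphi);\,e
\end{aligned}
$$

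The conditional tests $x\le 0$, and $\boxplus$ adds an integer to a pointer. Fresh cells hold arbitrary values, so a program can choose an arbitrary integer. An alias expression is a hint to the type system, and stops the run if it is false. A program is *safe* if no run fails an assertion.

Simple types are assumed to be known. The arguments of a call are distinct variables, as are the two pointers of an alias expression.

A program is *linear* if its assertions and the graphs of its operators are Boolean combinations of linear inequalities. This covers addition, subtraction, and multiplication and division by constants.

## 3 Type System

### 3.1 Types and Typing Rules

Types and function types are given by

$$
\tau ::= \{\nu:\mathbf{int}\mid\varphi\} \mid (\lambda i.\tau)\,\mathbf{ref}^{\,r},
\qquad
\sigma ::= \forall g.\ \langle \tilde x:\tilde\tau\rangle\to\langle \tilde x:\tilde\tau'\mid\tau\rangle .
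$$

Here $\varphi$ is a formula of first-order arithmetic, and the rational number $r(i)\in[0,1]$ is the ownership of the cell at offset $i$. Both may depend on the ghosts, the integer variables in scope, and the enclosing indices. A function type gives the types of the arguments before and after the call. The tuple $g$ of integer ghosts is our only addition to the types of [19].

A function body, like the main expression, is typed with its ghosts in scope. The rule for calls becomes

$$
\frac{\Theta(f)=\forall g.\langle \tilde x:\tilde\tau\rangle\to\langle \tilde x:\tilde\tau'\mid\tau\rangle
\quad \theta=[T(g,\tilde z)/g,\ \tilde y/\tilde x]
\quad \Theta\mid\Gamma[\tilde y\hookleftarrow\theta\tilde\tau'],x:\theta\tau\vdash e:\tau''\Rightarrow\Gamma'}
{\Theta\mid\Gamma[\tilde y:\theta\tilde\tau]\vdash \mathbf{let}\ x=f(\tilde y)\ \mathbf{in}\ e:\tau''\Rightarrow\Gamma'}
$$

where $x$ does not escape its scope. The *instantiation* $T$ is an arithmetically definable function of the caller's ghosts and integer variables $\tilde z$. An operator application has type $\{\nu:\mathbf{int}\mid\nu=\mathit{op}(\tilde y)\}$.

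All other rules are those of [19, Section 3.2]. They are syntax-directed, except for subsumption. We need only the form of their side conditions, which are of four kinds:

- implications between conjunctions of refinement predicates and formulas from the program;
- comparisons between sums of ownerships, possibly at shifted indices, such as $r_x(i-z)+r'_y(i)=r_y(i)$ for $x=y\boxplus z$;
- $r(0)>0$ for a read, $r(0)=1$ for a write, and $r=[0,n-1]\mapsto1$ for an allocation;
- well-formedness: where an ownership is zero, the ownerships below it are zero and the predicates below it are true.

Each condition is quantified universally over the ghosts, integer variables and indices, and may be guarded by $i=0$ or $i\ne0$. As in the inference procedure of [19] and the formalization of [9], ownership comparisons may assume the refinements in $\Gamma$.

A *typing* is a derivation for the whole program. A *test* is a linear inequality with integer coefficients in the ghosts, the integer variables, the indices and $\nu$.

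**Definition.** The *types* of a typing have *size $(j,k)$* if:

- there are $j$ ghosts per function; and
- every refinement predicate and ownership function is determined by the truth values of $k$ tests, or is the instance of such a one under the substitution $\theta$ of a call.

The *typing* has size $(j,k)$ if, in addition, each instantiation uses $k$ tests to select one of $2^k$ affine maps with integer coefficients.

**Example.** An ownership $[l,u]\mapsto o$ is determined by two tests. The type of `init` has one ghost, and its predicate $0\le i\le g-1\Rightarrow\nu=0$ is determined by four tests. ∎

### 3.2 Soundness

**Theorem 1.** *A program that has a typing is safe.*

*Proof.* Without ghosts, this is the soundness theorem of [19, Section 3.3]. See [9] for a machine-checked variant. In its proof, an operator application is treated like an integer constant, whatever total function the operator denotes.

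With ghosts, make them ordinary parameters, equal to $0$ in the main expression. Before each call, bind fresh variables $g'$ to $T(g,\tilde z)$ and pass them to the callee. Record the equation $g'=T(g,\tilde z)$ in the type of a dummy variable, so that it survives the call. The given typing becomes a ghost-free typing of the new program. The new program fails an assertion exactly when the old one does. ∎

## 4 Type Inference

**Theorem 2 (Main theorem).** *There is an algorithm that takes a linear program $P$ and numbers $j,k$, always halts, and has the following properties.*

1. *If $P$ has a typing of size $(j,k)$, it accepts.*
2. *If it accepts, then $P$ has a typing, not necessarily of that size. In particular, $P$ is safe.*

### 4.1 Constraint Generation

A *ghost system* has finitely many *test symbols* $H(g;y)$ and *instantiation symbols* $T(g;y)$. Here $g$ ranges over a set $G$, and $y$ is a tuple of integers. The system consists of finitely many constraints

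$$\forall g\in G\ \ \forall x\in\mathbb Z^n.\ \chi .$$

Each $\chi$ is a Boolean combination of linear inequalities in $x$, atoms $H(g;a(x))$, and atoms $H(T(g;b(x));a(x))$. The inequalities and the affine maps $a,b$ have given integer coefficients.

A *model* consists of a nonempty set $G$, a predicate for each $H$, and a $G$-valued function for each $T$, such that all constraints hold. It is *linear of dimension $j$* if $G=\mathbb Z^j$, each $H$ is a single linear inequality, and each $T$ is affine, all with integer coefficients.

Let $G_0$ be the set of closed terms built from one constant, the instantiation symbols and integer arguments. The instances of the constraints with $g\in G_0$ and $x\in\mathbb Z^n$ form a computable sequence of propositional formulas, the *Herbrand expansion*. The system has a model exactly when this sequence is satisfiable.

**Lemma 3.** *From a linear program $P$ and numbers $j,k$, one can compute finitely many ghost systems such that:*

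1. *if $P$ has a typing of size $(j,k)$, one of them has a linear model of dimension $j$;*
2. *if one of them has a model, $P$ has a typing.*

*Proof.* Subtyping is transitive, so we may assume that subsumption is never applied twice in a row. The shape of a derivation is then fixed, except for the variables that each subsumption discards. Enumerate these finitely many shapes. Replace all predicates, ownership functions and instantiations by unknowns. Where a rule requires two types to be identical, require them to be equivalent.

In a typing of size $(j,k)$, every predicate and ownership function, including the instances at calls, is determined by $k'=k+k2^k$ tests. Give each such unknown its own $k'$ test symbols. Give each unknown instantiation $k$ test symbols and $2^k$ instantiation symbols.

For each predicate, enumerate its possible truth tables. For each ownership function, regard its $2^{k'}$ values as unknowns in $[0,1]$. The side conditions make only finitely many linear comparisons between these values. Enumerate the outcomes of the comparisons, and for each consistent outcome choose rational values by linear programming. After a case distinction on the tests, every condition of Section 3.1 is a constraint of a ghost system. This proves (1).

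For (2), identify $G_0$ with $\mathbb Z$ computably, adding an unused instantiation symbol if necessary to make it infinite. The lexicographically first assignment satisfying the Herbrand expansion is computable from the halting problem. It is therefore definable in first-order arithmetic. Substituting it for the test symbols gives a typing with one ghost per function. ∎

### 4.2 Constraint Solving

Theorem 2 follows from Lemma 3 and the next theorem.

**Theorem 4.** *There is an algorithm that takes a ghost system and a number $j$ and always halts. It accepts if the system has a linear model of dimension $j$, and rejects if the system has no model.*

The algorithm builds a first-order formula over the reals. Its free variables are the coefficients of a linear model and of two certificates. The first certificate shows that the constraints hold at integer points. The second shows how to replace a ghost by a simpler one. The algorithm then searches for an integer solution by branching on linear forms, and accepts when it reaches a branch on which no finite case distinction is possible. Appendix A gives the proof.

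**Remark.** Theorem 4 does not mention pointers. It applies equally to linear invariants of integer programs extended by history variables whose affine updates are unknown. ∎

### 4.3 Limitations

One might prefer to give templates only for the types, and leave the instantiations to the type checker. This is impossible. A *table* is an instantiation that ignores the ghosts and is zero for all but finitely many values of the integer variables on which it depends.

**Theorem 5.** *There are constants $j,k$ for which no algorithm that always halts does both of the following:*

1. *it accepts every linear program with a typing whose types have size $(j,k)$ and whose instantiations are tables;*
2. *it rejects every unsafe linear program.*

Nor can one decide exactly whether the interval templates of [19] suffice.

**Proposition 6.** *It is undecidable whether a linear program has a ghost-free typing in which function types have trivial refinements and every ownership is $[l,u]\mapsto o$, with $l,u$ affine with integer coefficients.*

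Both statements are proved in Appendix B.

## 5 Related Work

The closest work is that of Tanaka et al. [19] and Fujiwara et al. [9]. Both infer monomorphic types from templates and have implementations. Our algorithm adds polymorphism and a guarantee of termination. It uses quantifier elimination over the reals, and does not provide the efficiency that Tanaka et al. also ask for.

Template-based synthesis of linear invariants goes back to Colón et al. [5]. It is decidable when program variables range over the reals, or when the unknowns do not multiply program variables. Monniaux [15] reviews these cases and proves undecidability when the number of inequalities is unbounded. With integer variables and unknown slopes, existing methods relax the variables to the reals and lose completeness [3], or run a counterexample-guided search that need not halt when there is no solution [4, 21].

Inferring extra integer parameters through affine instantiation templates is due to Unno, Terauchi and Kobayashi [22]. Beyene et al. [1] use templates for the witnesses of existentially quantified Horn clauses. Neither procedure is guaranteed to halt. Their settings, higher-order programs and witnesses that are actual program values, are not covered by our theorem.

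Our geometric arguments use the flatness theorem [12] in the manner of Lenstra [13]. Lemma 7 is a variant of a result of Dash et al. [7]. Lemma 8 is related to the partition theorems of Kannan [11] and of Eisenbrand and Shmonin [8], in which the number of cases grows with the bit size of the coefficients. We need a number of cases independent of the coefficients, and obtain it by allowing a polynomial loss in the size of the parameter. The frames in Lemma 9 follow the asymptotic flats of Peterzil and Starchenko [17].

Theorem 5 builds on the idea that short quantified formulas can encode finite data through Diophantine approximation. We take this idea from Nguyen and Pak [16] and from Hieronymi, Nguyen and Pak [10].

## 6 Conclusion

For linear first-order programs, polymorphic ownership types admit a sound, terminating verifier that is complete for every given bound on types and piecewise affine instantiations. The bound on instantiations cannot be dropped. Open problems include the complexity of this task, a practical procedure for it, and the case of functions that return new ghosts.

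## References

1. T. Beyene, C. Popeea, A. Rybalchenko. Solving existentially quantified Horn clauses. CAV 2013.
2. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
3. C. Borralleras, D. Larraz, A. Oliveras, E. Rodríguez-Carbonell, A. Rubio. Incomplete SMT techniques for solving non-linear formulas over the integers. arXiv:2008.13601.
4. P. Chini, F. Furbach. Petri net invariant synthesis. arXiv:2105.03096.
5. M. Colón, S. Sankaranarayanan, H. Sipma. Linear invariant generation using non-linear constraint solving. CAV 2003.
6. J. H. Conway. Unpredictable iterations. Number Theory Conference, Boulder, 1972.
7. S. Dash, N. Dobbs, O. Günlük, T. Nowicki, G. Świrszcz. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Math. Program.* 145, 2014.
8. F. Eisenbrand, G. Shmonin. Parametric integer programming in fixed dimension. *Math. Oper. Res.* 33, 2008.
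9. Y. Fujiwara, Y. Matsushita, K. Suenaga, A. Igarashi. Ownership refinement types for pointer arithmetic and nested arrays. ECOOP 2026; arXiv:2604.22361.
10. P. Hieronymi, D. Nguyen, I. Pak. Presburger arithmetic with algebraic scalar multiplications. *LMCS* 17, 2021.
11. R. Kannan. Lattice translates of a polytope and the Frobenius problem. *Combinatorica* 12, 1992.
12. R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. Math.* 128, 1988.
13. H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
14. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
15. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.
16. D. Nguyen, I. Pak. Short Presburger arithmetic is hard. FOCS 2017.
17. Y. Peterzil, S. Starchenko. Algebraic and o-minimal flows on complex and real tori. *Adv. Math.* 333, 2018.
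18. J. C. Shepherdson. A non-standard model for a free variable fragment of number theory. *Bull. Acad. Polon. Sci.* 12, 1964.
19. I. Tanaka, K. Sakayori, N. Kobayashi. Ownership types for verification of programs with pointer arithmetic. PEPM 2024; arXiv:2312.06455.
20. J. Toman, R. Siqi, K. Suenaga, A. Igarashi, N. Kobayashi. ConSORT: Context- and flow-sensitive ownership refinement types for imperative programs. ESOP 2020.
21. H. Unno, Y. Satake, T. Terauchi, E. Koskinen. Program verification via predicate constraint satisfiability modulo theories. arXiv:2007.03656.
22. H. Unno, T. Terauchi, N. Kobayashi. Automating relatively complete verification of higher-order functional programs. POPL 2013.

## Appendix A. Proof of Theorem 4

We write $|\cdot|$ for the maximum norm. Polyhedra are closed. An affine form $\rho$ defines the *strip* $0<\rho<1$, which is *integral* if $\rho$ has integer coefficients. The *width* of a set $V$ along $w$ is the supremum of $w\cdot(z-z')$ over $z,z'\in V$.

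We use the **flatness theorem** [12]. There are computable positive integers $\vartheta_d$ such that every convex subset of $\mathbb R^d$ with nonempty interior and no integer point has width at most $\vartheta_d$ along some primitive integer vector. The theorem is usually stated for compact sets. The general case follows by exhausting the interior with compact convex sets containing a fixed ball, since the ball leaves only finitely many candidate vectors.

The proof rests on three lemmas.

**Lemma 7 (Strips).** *Let $V\subseteq\mathbb R^d$ be the intersection of a rational polyhedron and an open convex set. If $V$ has no integer point, it is covered by $N_d$ integral strips, where $N_d$ is computable from $d$.*

**Lemma 8 (Witness compression).** *From $n,j,s$ one can compute positive integers $L,C$ with the following property. Let $Q\subseteq\mathbb R^n\times\mathbb R^j$ be defined by $s$ linear inequalities with integer coefficients. Then there are $L$ pairs of integer affine maps $\alpha_\ell,\beta_\ell:\mathbb R^{n+j}\to\mathbb R^j$ such that every integer point $(y,g)\in Q$ satisfies, for some $\ell$,*

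$$|\alpha_\ell(y,g)|\le(2+|y|)^C \quad\text{and}\quad \bigl(y,\ \beta_\ell(y,\alpha_\ell(y,g))\bigr)\in Q. \tag{$*$}$$

Thus $\alpha_\ell$ compresses the witness $g$ to a code whose size is bounded independently of the coefficients of $Q$. The map $\beta_\ell$ decodes it to a possibly different witness.

Call $X\subseteq\mathbb R^N$ *quasi-integral* if, for every finite $U\subseteq\mathbb Z^N$ and every $K$, there is $t\in X$ such that each $u\in U$ satisfies $u\cdot t\in\mathbb Z$ or $|u\cdot t|>K$.

**Lemma 9 (Search).** *There is an algorithm that takes a parameter-free first-order definition of a set $X\subseteq\mathbb R^N$ over the ordered real field and always halts. It accepts if $X$ has an integer point, and accepts only if $X$ is quasi-integral.*

Section A.1 derives the theorem, and Sections A.2–A.4 prove the lemmas.

### A.1 Main Proof

**The algorithm.** Introduce unknown coefficients for each instantiation symbol $T$, and for each test symbol $H$, read as

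$$h_H(g,y)=a_H\cdot g+b_H\cdot y+c_H\ \ge\ 0 .$$

Let $I$ be a set of pairs $(H,+)$ and $(H,-)$. Give each pair its own block of variables, and let $y$ be the concatenation of the blocks. Define the polyhedron $Q_I$ in the variables $(y,g)$ by

$$h_H(g,y_{H,+})\ge0\ \text{ for }(H,+)\in I,\qquad h_H(g,y_{H,-})\le-1\ \text{ for }(H,-)\in I .$$

Take $L$ and $C$ from Lemma 8, large enough for every $I$. For each $I$, introduce unknown coefficients for $L$ pairs $(\alpha_{I,\ell},\beta_{I,\ell})$. For each constraint and each $I$, introduce unknown coefficients for a list of strips, whose length is fixed below.

Let $X$ be the set of real values of all these unknowns that satisfy the following two conditions.

- **(X1)** For each constraint, $\chi$ holds at every real $(g,x)$ outside its strips.
- **(X2)** For each $I$, every real $(y,g)\in Q_I$ outside its strips satisfies $(*)$ for some $\ell$.

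Both conditions are first-order. Let $X'$ be the image of $X$ under the map that lists all monomials of degree at most three. The algorithm runs Lemma 9 on $X'$.

**A linear model leads to acceptance.** Take the coefficients of a linear model, and the maps given by Lemma 8.

If $\chi$ has $m$ atoms, the real points that violate it form a union of at most $2^m$ sets of the kind in Lemma 7, one for each truth assignment to the atoms.

Suppose $Q_I$ has $s$ inequalities. At a point of $Q_I$ where $(*)$ fails for $\ell$, either some coordinate of $\pm\alpha_{I,\ell}$ exceeds $(2+|y|)^C$, or the decoded point violates one of the $s$ inequalities. Each of these conditions defines an open convex set, because $(2+|y|)^C$ is convex. So the points where $(*)$ fails for all $\ell$ form a union of at most $(2j+s)^L$ sets of the kind in Lemma 7.

None of these sets has an integer point. Lemma 7 covers them by a computable number of integral strips, and this fixes the lengths of the lists. Hence $X$ and $X'$ have integer points, and the algorithm accepts.

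**Acceptance gives a model.** Suppose $X'$ is quasi-integral. By compactness of the Herbrand expansion, it suffices to find, for each $R$, an interpretation that satisfies the constraints for all $g$ and all $|x|\le R$.

Let $R'$ bound all integer arguments $a(x),b(x)$ in those instances, and put $K=(2+R')^C$. Let $G$ be the finite set consisting of $0$ and of the expressions

$$\beta_{I,\ell}(y,u)\qquad\text{with } y,u\text{ integral},\ |y|\le R',\ |u|\le K .$$

Each element of $G$ is a vector of integer polynomials of degree at most one in the unknowns. Let $G'$ consist of the expressions $T(e;y)$ with $e\in G$ and $y$ integral, $|y|\le R'$. These have degree at most two.

Consider the following integer polynomials, for $e\in G$, $e'\in G'$, and integer vectors with $|x|\le R$ and $|y|\le R'$:

- the forms defining the strips of (X1), at $(e,x)$;
- the forms defining the strips of (X2), at $(y,e')$;
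- the forms $h_H(e',y)$;
- the coordinates of $\alpha_{I,\ell}(y,e')$.

There are finitely many, and all have degree at most three. So there is $t\in X$ at which each is an integer or exceeds $K$ in absolute value. From now on we evaluate everything at $t$.

*Claim. For every $e'\in G'$ there is $e''\in G$ such that $h_H(e',y)\ge0\iff h_H(e'',y)\ge0$, for all $H$ and all integer $y$ with $|y|\le R'$.*

For each $H$, consider those $y$ with $h_H(e',y)\ge0$. If there are any, put $(H,+)$ in $I$, and let $y_{H,+}$ minimize $b_H\cdot y$ among them. Likewise, if some $y$ has $h_H(e',y)<0$, put $(H,-)$ in $I$, and let $y_{H,-}$ maximize $b_H\cdot y$ among those. Let $\bar y$ be the concatenation of the chosen vectors.

By the choice of $t$, a negative value $h_H(e',y)$ is at most $-1$, so $(\bar y,e')\in Q_I$. For the same reason, this point lies outside the strips. By (X2), it satisfies $(*)$ for some $\ell$. The vector $u=\alpha_{I,\ell}(\bar y,e')$ has $|u|\le K$, so it is integral by the choice of $t$.

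Therefore $e''=\beta_{I,\ell}(\bar y,u)$ belongs to $G$, and $(\bar y,e'')\in Q_I$. If $h_H(e',y)\ge0$, then $h_H(e'',y)\ge h_H(e'',y_{H,+})\ge0$. Otherwise $h_H(e'',y)\le h_H(e'',y_{H,-})<0$. This proves the claim.

Now interpret $H(e;y)$ on $G$ as $h_H(e,y)\ge0$. For $|y|\le R'$, interpret $T(e;y)$ as the element of $G$ that the claim gives for the expression $T(e;y)$. Define $T$ arbitrarily elsewhere.

For $e\in G$ and $|x|\le R$, the point $(e,x)$ lies outside the strips of (X1). So each $\chi$ holds there under the real coefficients $t$. By the claim, its atoms have the same truth values in our interpretation. ∎

### A.2 Proof of Lemma 7

We use induction on $d$, with $N_0=0$. Suppose $V$ is nonempty. If the polyhedron is not full-dimensional, it lies in a rational hyperplane. Otherwise $V$ has nonempty interior, and the flatness theorem applies. In both cases $V$ has width at most $\vartheta_d$ along a primitive vector $w$.

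Thus $V$ is covered by $\vartheta_d+1$ strips $m<w\cdot z<m+1$ and $\vartheta_d+1$ hyperplanes $w\cdot z=m$, with $m$ integral. A unimodular change of variables makes $w\cdot z$ a coordinate. Apply the induction hypothesis on each hyperplane, and extend the resulting forms by ignoring that coordinate. This gives $N_d=(\vartheta_d+1)(1+N_{d-1})$. ∎

### A.3 Proof of Lemma 8

Write $Q_y=\{g\in\mathbb R^j:(y,g)\in Q\}$. We first show that each nonempty fibre either contains an explicit integer point or is thin in one of a few directions.

**Lemma 10.** *Let $j\ge1$. There is a list of integer affine maps $\gamma(y)$ and integer affine forms $h(y,g)$, in which the coefficient vector of $g$ in each $h$ is primitive, such that every $y\in\mathbb Z^n$ with $Q_y\ne\emptyset$ satisfies one of the following:*

1. *$\gamma(y)\in Q_y$ for some listed $\gamma$;*
2. *for some listed $h$, we have $|h(y,g)|\le(2+|y|)^{C_1}$ for all $g\in Q_y$.*

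*The exponent $C_1$ and a bound on the length of the list are computable from $n,j,s$.*

*Proof.* Add a first coordinate $1$ to $y$, and continue to write $n$ for its length. The fibres become

$$F(y)=\{g: Ag+By\ge0\}.$$

This definition makes sense for all $y\in\mathbb R^n$. We have $F(y)+F(y')\subseteq F(y+y')$, and $F(cy)=cF(y)$ for $c>0$. We use three standard facts.

- By Farkas' lemma, the cone $\Pi=\{y:F(y)\ne\emptyset\}$ is defined by at most $2^s$ linear inequalities $f_i(y)\ge0$.
- There are at most $2^s$ linear maps $\phi$ such that every $y\in\Pi$ has $\phi(y)\in F(y)$ for one of them. Indeed, a minimal face of $F(y)$ is the solution set of a subsystem taken as equations, and a pseudoinverse selects a point of it.
- By Cramer's rule, if an integer vector is a combination of linearly independent integer vectors, and all these vectors have norm at most $m$, then the coefficients are at most $n!\,m^n$ in absolute value.

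We also use the following *rounding step*. Let $D\subseteq\mathbb R^j$ be convex, and suppose that every translate of $D$ contains an integer point. Let $\Phi$ be a linear map with columns $\Phi_i$, and let $\epsilon\in\{\pm1\}^n$. Choose integer columns $\gamma_i\in\Phi_i+\epsilon_iD$. For every nonzero $y$ in the orthant given by $\epsilon$, convexity yields

$$\gamma(y)\in\Phi(y)+\|y\|_1D .$$

If the cone $F(0)$ has nonempty interior, apply the rounding step with $D=F(0)$ to every $\phi$ and every orthant. Then (1) holds for every $y$. So assume that $F(0)$ is not full-dimensional. Then every nonempty fibre has finite width along some nonzero integer vector.

We construct a list that serves any given set $S\subseteq\Pi$ of integer vectors with first coordinate $1$. The construction is by induction on the dimension of the span of $S$, and the empty set needs an empty list.

Choose $y_1,y_2,\ldots\in S$ in turn, each of least norm outside the span of the earlier ones. Let $S_m$ consist of the elements of $S$ in the span of $y_1,\dots,y_m$ but not in that of $y_1,\dots,y_{m-1}$. There are at most $n$ such sets, and every $y\in S_m$ satisfies $|y|\ge|y_i|$ for $i\le m$.

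Fix $m$, and put $\bar y=y_1+\dots+y_m$. Let $W$ be the least width of the rational polyhedron $F(\bar y)$ along a nonzero integer vector, attained at a primitive vector $w$. Put

$$\eta=\frac{W}{2\vartheta_j},\qquad \mu(y)=n\cdot n!\,(n|y|)^n .$$

Call $y\in S_m$ *small* if $\mu(y)^2\le\eta$. If a small vector exists, put $\delta=\eta^{-1/2}$. There are three cases.

*Case 1: $y$ is not small.* Fix points $g_i\in F(y_i)$ and a linear map $\psi$ with $\psi(y_i)=g_i$ for $i\le m$. Write $y=\sum_i a_iy_i$, where $|a_i|\le M=n!\,|y|^n$. For $g\in F(y)$, both

$$g+\sum_i(M-a_i)g_i\qquad\text{and}\qquad M\sum_i g_i$$

lie in $MF(\bar y)$. Their difference is $g-\psi(y)$. Hence

$$|w\cdot(g-\psi(y))|\le MW\le2\vartheta_j\,\mu(y)^3 .$$

Round the coefficients of the form $w\cdot\psi(y)$ to obtain an integer form $v\cdot y$. The single form $h=w\cdot g-v\cdot y$ satisfies $|h|\le3\vartheta_j\mu(y)^3$ on the fibre of every such $y$. This is (2), for a suitable $C_1$.

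*Case 2: $y$ is small and $y-\delta\bar y\in\Pi$.* Fix $g_0\in F(\bar y)$, and let $D=(F(\bar y)-g_0)/\eta$. Since $W>0$, the set $D$ has nonempty interior. Its width is at least $2\vartheta_j$ along every nonzero integer vector. By flatness, each of its translates contains an integer point.

For one of the maps $\phi$ we have

$$F(y)\ \supseteq\ \phi(y-\delta\bar y)+\delta F(\bar y)\ =\ \Phi(y)+\sqrt\eta\,D,\qquad \Phi(y)=\phi(y-\delta\bar y)+\delta g_0 .$$

The first coordinate of $y$ is $1$, so we may regard $\Phi$ as linear. Apply the rounding step to $\Phi$ and the orthant of $y$. Since $0\in D$ and $\|y\|_1\le\mu(y)\le\sqrt\eta$, we obtain $\gamma(y)\in F(y)$. At most $2^{s+n}$ maps $\gamma$ serve this case.

*Case 3: $y$ is small and $f_i(y)<\delta f_i(\bar y)$ for some $i$.* For a fixed $i$, let $S'$ be the set of these $y$. If it is nonempty, then $f_i(\bar y)>0$. We claim that $\bar y$ is not in its span.

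Otherwise, write $\bar y=\sum_p a_pz_p$ with linearly independent $z_p\in S'$, and let $z$ be the one of largest norm. Since $|\bar y|\le n|z|$, Cramer's rule gives $\sum_p|a_p|\le\mu(z)\le1/\delta$. As $f_i(z_p)\ge0$, it follows that

$$f_i(\bar y)\le\sum_p|a_p|\,f_i(z_p)<f_i(\bar y),$$

a contradiction. So $S'$ spans a smaller space than $S$, and the induction hypothesis gives a list for it.

The length $L_d$ of the list for a span of dimension $d$ thus satisfies $L_d\le n(1+2^{s+n}+2^sL_{d-1})$. ∎

*Proof of Lemma 8.* We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, take the list of Lemma 10. For each $\gamma$, use the pair $\alpha=0$ and $\beta(y,u)=\gamma(y)$.

For each $h$, complete its primitive coefficient vector to a unimodular matrix. This gives an integer affine change of variables $(y,g)\mapsto(y,h,g')$ with an integer inverse, where $g'$ has $j-1$ coordinates. Apply the induction hypothesis with $(y,h)$ in the role of $y$, and let $C_2$ be its exponent.

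For each resulting pair $(\alpha',\beta')$, let $\alpha=(h,\alpha')$. Let $\beta(y,h,u)$ be the $g$-part of the point with new coordinates $(y,h,\beta'(y,h,u))$. Whenever $|h|\le(2+|y|)^{C_1}$, one of these pairs satisfies $(*)$ with $C=(C_1+1)C_2$. ∎

### A.4 Proof of Lemma 9

A *slab* with normal $u$ is a set $|u\cdot t|\le K$. For a rational affine subspace $A$, call an integer vector $u$ *free* if $u\cdot t$ is not constant on $A$.

**Lemma 11.** *One can decide whether $Y=X\cap A$ is covered by finitely many slabs with free normals, and compute such a cover if one exists.*

*Proof.* Call $e=(e_1,\dots,e_N)\in(\mathbb R^N)^N$ a *frame* if

$$\exists C\ \forall K\ge1\ \exists t\in Y\ \exists\kappa.\quad \Bigl|t-\sum_i\kappa_ie_i\Bigr|\le C\ \wedge\ \kappa_N\ge K\ \wedge\ \bigwedge_{i<N}\kappa_i\ge K\kappa_{i+1}.$$

The set $E$ of frames is first-order definable. Say that $u$ *annihilates* $e$ if $u\cdot e_i=0$ for all $i$. For a finite set $U$, we claim that $Y$ is covered by finitely many slabs with normals in $U$ exactly when every frame is annihilated by a member of $U$.

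Suppose no member of $U$ annihilates the frame $e$. Let $K\to\infty$ in its definition. For each $u\in U$, the first term with $u\cdot e_i\ne0$ dominates, so $|u\cdot t|\to\infty$. Hence there is no cover.

Conversely, if there is no cover, take a sequence in $Y$ along which $|u\cdot t|\to\infty$ for every $u\in U$. If it is unbounded, pass to a subsequence that tends to infinity with limiting unit direction $e_1$. Subtract the orthogonal projection $\kappa_1e_1$, which leaves a remainder of size $o(\kappa_1)$. Repeat on the remainder until it is bounded. This takes at most $N$ steps, because the directions are orthogonal. Padding with zero vectors at the front gives a frame. A vector annihilating it is bounded along the subsequence, so no member of $U$ annihilates it. This proves the claim.

For $e\in E$, let $Z(e)$ be the space of real vectors that annihilate all frames in some neighbourhood of $e$. A semialgebraic set is a finite union of connected analytic manifolds [2, Proposition 2.9.10]. A linear function that vanishes on a nonempty open part of such a manifold vanishes on all of it. So $Z(e)$ depends only on which of the manifolds of $E$ have $e$ in their closure, and it takes finitely many values.

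The orthogonal projectors onto these spaces form a finite definable set. Tarski's procedure therefore lists them as matrices of algebraic numbers. By linear algebra over $\mathbb Q$, compute the rational vectors in each space. From each space that contains a free integer vector, choose one. Call the resulting set $U_0$.

Suppose some finite set $U$ of free vectors gives a cover. Then $E$ is the union of the finitely many relatively closed sets $E_u=\{e\in E: u\text{ annihilates }e\}$, for $u\in U$. The union of their interiors in $E$ is therefore dense in $E$. At a point $e$ of the interior of $E_u$, we have $u\in Z(e)$. So $U_0$ meets $Z(e)$, and a member of $U_0$ annihilates $e$. This last property is closed, so it holds for every frame, and $U_0$ gives a cover.

It remains to decide whether $U_0$ gives a cover and, if so, to find an integer $K$. Tarski's procedure does both. ∎

*Proof of Lemma 9.* Run the following recursive procedure on $A=\mathbb R^N$.

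1. If $A$ has no integer point, reject.
2. If $X\cap A$ has no finite cover by slabs with free normals, accept.
3. Otherwise, compute a cover $|u\cdot t|\le K$, for $u\in U_0$. Recurse on $A\cap\{u\cdot t=m\}$ for each $u\in U_0$ and each integer $m$ with $|m|\le K$. Accept if some call accepts, and reject otherwise.

The dimension of $A$ drops at each call, so the procedure halts. An integer point of $X\cap A$ rules out step 1 and survives in some call of step 3. By induction, it leads to acceptance.

Suppose step 2 accepts at $A$. An integer vector that is not free has a constant integer value on $A$, because $A$ has an integer point. Any finitely many free vectors can be made arbitrarily large at a single point of $X\cap A$, because their slabs do not cover it. Hence $X$ is quasi-integral. ∎

## Appendix B. Proofs of the Limitations

### B.1 Proof of Theorem 5

**A transition system.** Fix a deterministic two-counter machine whose accepted and rejected initial configurations are recursively inseparable. Following Conway [6], code a configuration as $\pi2^a3^b$, where the prime $\pi>3$ names the control state. Let $d$ be the product of all the primes used.

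The residue $i$ of a code modulo $d$ determines the control state and the zero tests. It thus determines a reduced fraction $p_i/q_i$ by which the next step multiplies the code. For halting states and unused residues, put $p_i=q_i=1$.

For $0\le i,r<d$, define a step by

$$(i,r,a,b,c)\ \mapsto\ \begin{cases}(i,\ (r+p_i)\bmod d,\ a+q_i,\ b+p_i,\ c)&\text{if }a\ne c,\\ (r,0,0,0,b)&\text{if }a=c.\end{cases}$$

Start at $(n_0\bmod d,0,0,0,n_0)$, where $n_0$ is the initial code, and let $O$ be the set of codes in the machine's run. The reachable tuples are exactly those with $0\le i,r<d$ and

$$c\in O,\quad c\equiv i,\quad b\equiv r\pmod d,\quad 0\le a\le c,\quad p_ia=q_ib. \tag{$\dagger$}$$

Call a tuple *rejecting* if $i$ indicates the rejecting control state.

For each $i$, fix a totally real number field $\mathbb K_i$ of degree $p_i+q_i$, with discriminant $\Delta_i$. Fix an integer $m$ such that the larger root $\lambda$ of $X^2-mX+1$ exceeds $8$ and every $\sqrt{\Delta_i}$. Represent $a,b,c$ by

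$$A=\lambda^a,\quad B=\lambda^b,\quad C=\lambda^c\qquad\text{in }\mathbb Z[\lambda]\cong\mathbb Z^2 .$$

The step becomes a piecewise affine partial map $\mathit{step}$ on $\mathbb Z^8$, with initial state $x_0$ and reachable set $\mathit{Reach}$. An element $v\in\mathbb Z[\lambda]$ and its conjugate $\bar v$ are real linear forms in its two coordinates, and $\bar\lambda=\lambda^{-1}$.

**The program.** The following linear program runs the system backwards.

```
back(x) { assert(x ≠ x0);  let x' = any in
          if step(x') = x then back(x') else 0 }
main    { let x = any in if rejecting(x) then back(x) else 0 }
```

Here `any` reads fresh cells. The conditions are compiled into `ifnp`, and arguments are passed as fresh copies. If the machine rejects, the program is unsafe.

**Defining the unreachable states.** Suppose the machine accepts. Then $O$ and $\mathit{Reach}$ are finite, and $\mathit{Reach}$ has no rejecting state. Put $N=\max O$.

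We express $x\notin\mathit{Reach}$ as $\exists g\in\mathbb Z^j.\,\psi(g,x)$, where $\psi$ is a Boolean combination of linear inequalities with real coefficients. Both $j$ and the number of inequalities will be independent of $n_0$. The conditions $0\le i,r<d$, $A\le C$, and $1\le v\le\lambda^N$, $\bar v>0$ for $v\in\{A,B,C\}$ are linear. When they hold, three further kinds of failure remain to be expressed.

*(i) $v$ is not a power of $\lambda$.* This is equivalent to

$$\exists g\in\mathbb Z[\lambda].\quad 0<g<v\ \wedge\ 0<\bar g<\bar v .$$

If $v$ is a power, such a $g$ would have norm strictly between $0$ and $1$, which is impossible. For the converse, each pair $\lambda^n,\lambda^{n+1}$ with $n\in\mathbb Z$ is a basis of $\mathbb Z[\lambda]$. The cones spanned by these pairs cover the quadrant $v,\bar v>0$. So $v$ is a nonempty sum of powers of $\lambda$. If it is not itself a power, any summand serves as $g$.

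*(ii) $v=\lambda^n$ with $n\notin Z$, for a given $Z\subseteq\{0,\dots,N\}$.* Choose a real $\xi$ such that, for $0\le n\le N$, the number $\xi\lambda^n \bmod 1$ lies in $[0,\frac14]$ if $n\in Z$ and in $[\frac12,\frac34]$ otherwise. Such a $\xi$ exists by nested intervals: multiplying an interval of length $\frac14$ by $\lambda$ gives one of length at least $2$. The condition is then

$$\exists g\in\mathbb Z.\quad \tfrac12\le\xi v-g\le\tfrac34 .$$

For each of the finitely many pairs $(i,r)$, this handles the first three conditions of $(\dagger)$.

*(iii) $p_ia\ne q_ib$.* Ask for a nonzero algebraic integer $g\in\mathbb K_i$ whose first $p_i$ real embeddings have absolute value less than $A$, and whose other $q_i$ embeddings have absolute value less than $\bar B$. In an integral basis, these conditions are linear.

The product of the bounds is $\lambda^{p_ia-q_ib}$. If $p_ia\le q_ib$, no such $g$ exists, since its norm would be less than $1$ in absolute value. If $p_ia>q_ib$, the product exceeds $\sqrt{\Delta_i}$, and Minkowski's convex body theorem provides $g$. Using the bounds $\bar A$ and $B$ instead expresses $p_ia<q_ib$.

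The disjunction of all these failures is the required $\psi$, with $j=\max_i(p_i+q_i)$.

**The typing.** Take an integer box $D$ containing $\mathit{Reach}$. For $x\in D\setminus\mathit{Reach}$, let $T(x)$ be a witness for $\psi$. Put $T(x)=0$ elsewhere, so that $T$ is a table. Let $D'$ be an integer box containing its values.

On the finite set $D'\times D$, each real linear inequality agrees with one with integer coefficients. To see this, move its constant term so that no point lies on the boundary, then perturb and clear denominators. Let $\psi'$ be the resulting formula, and put

$$\varphi(g,x)\ :=\ x\notin D\ \vee\ \bigl(g\in D'\wedge\psi'(g,x)\bigr).$$

Then $\varphi(g,x)$ implies $x\notin\mathit{Reach}$, and $x\notin\mathit{Reach}$ implies $\varphi(T(x),x)$.

Give `back` the precondition $\varphi(g,x)$ and a trivial postcondition, and instantiate every call with $T$. The assertion holds because $x_0\in\mathit{Reach}$. The recursive call is well typed because a predecessor of an unreachable state is unreachable. The call in `main` is well typed because rejecting states are unreachable.

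All other predicates are local definitions and branch conditions, and each ownership covers at most one fresh cell. So the types have size $(j,k)$ for a $k$ independent of $n_0$. An algorithm as in the theorem would separate the accepted configurations from the rejected ones. ∎

### B.2 Proof of Proposition 6

By [14], it is undecidable whether a system of equations $a=1$, $a+b=c$ and $ab=c$ has a solution in positive integers. We build a program from such a system.

Each function takes a pointer $p$ and either zero or two integers. Its body chooses nondeterministically among guarded writes and guarded calls that pass $p$. There are no alias expressions, so ownership can only decrease on the way to a call.

Let $I_f(x)=[l_f(x),u_f(x)]$ be the interval in the argument type of $f$, and put $w_f=u_f-l_f$. Preconditions are trivial, so a call from $f$ at $x$ to $f'$ at $y$ forces $I_{f'}(y)\subseteq I_f(x)$, provided the fraction of $f'$ is positive. The writes and calls below force every fraction to be $1$. Calls in both directions force equality of intervals. We use the following functions.

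- A function $E$ writes at offsets $0$ and $1$, and is called from the main expression with two fresh cells. This forces $I_E=[0,1]$.
- For each variable $a$, a function $J_a$ calls $E$. Its width $w_{J_a}\ge1$ represents $a$. For $a=1$, we force $I_{J_a}=I_E$.
- For $a+b=c$, a binary function $S$ is forced to have the intervals of $J_a,J_b,J_c$ at $(1,0),(0,1),(1,1)$, respectively.
- For $ab=c$, a binary function $U$ has the intervals of $E,J_a$ at $(1,0),(0,1)$, and a binary function $V$ has those of $J_b,J_c$. In addition, $V(x,y,p)$ calls $U(x,y,p)$ for all $x,y$.

Each binary function writes at offset $0$ when its arguments are $(0,0)$. The main expression calls it with these arguments and one fresh cell. Hence its $w$ vanishes at the origin and is linear.

In any typing of the stated form, linearity of $w_S$ gives $a+b=c$. Moreover, $w_U=x+ay$ and $w_V=bx+cy$. At both points $\pm(a,-1)$, the interval $I_U$ is nonempty, so $I_V$ is too. Hence $\pm(ab-c)\ge0$, that is, $ab=c$.

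Conversely, a solution of the equations determines every $w_f$. Give $f$ the ownership $[0,w_f]\mapsto1$ on entry and none on return, and use the branch conditions as local refinements. All required inclusions hold. For the call from $V$ to $U$, this is because $w_V=b\,w_U$ with $b\ge1$. So the program has a typing of the stated form exactly when the equations have a solution. ∎
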